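# On the price of kriging from a pilot variogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kriging weights are usually computed from a covariance model that has been fitted to an empirical variogram. We study the loss of accuracy that no such fit can avoid. The field is Gaussian with a geometrically anisotropic Matérn covariance of known smoothness $\nu$, and it is observed on an $n$-point grid in the unit square. The model may be fitted in any way to any $p$ prescribed linear summaries of the empirical variogram, at lags of up to a fifth of the side. Put $N_n=n$, $n^{3-\nu}$, $\log n$ or $1$ according as $\nu\le2$, $2<\nu<3$, $\nu=3$ or $\nu>3$. For $p$ between a constant and $n$, the minimax relative excess of the prediction error is at most of order $1/(N_n+p)$. We prove a matching lower bound, for all such $p$ if $\nu\le2$ or $\nu>3$, and for bounded $p$ otherwise. With boundedly many summaries, the contiguity condition of Putter and Young can be met in probability exactly when $\nu\le2$, whereas asymptotically efficient kriging is possible exactly when $\nu\le3$.

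*Mathematics Subject Classification.* Primary 62M20; Secondary 62M30, 60G60.

*Key words and phrases.* Contiguity, empirical variogram, infill asymptotics, kriging, Matérn model, minimax lower bound.

## 1. Introduction

A geostatistical analysis normally has three steps. The data are reduced to an empirical variogram, a covariance model is fitted to this pilot estimate, and the fitted model supplies the kriging weights. Whatever is discarded in the first step is unavailable in the second, however well the fitting is done.

Putter & Young (2001) proposed contiguity of the true and fitted Gaussian laws as a condition for the resulting predictor to be asymptotically efficient, and examined it for triangular and exponential covariances. They expected the Matérn model to be much harder. In view of the inconsistency found by Lahiri (1996), they also doubted whether any estimator derived from the pilot could behave well under infill asymptotics.

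Earlier work on this question falls into two groups. The first uses the data directly. Higher order quadratic variations estimate local covariance parameters at the rate $n^{-1/2}$ for any smoothness (Istas & Lang 1997, Azaïs, Bachoc, Lagnoux & Nguyen 2020). So does maximum likelihood (Kaufman & Shaby 2013, Castruccio 2026). Kriging with a fixed incorrect covariance is well understood (Stein 1988, Kirchner & Bolin 2022).

The second group analyses particular procedures based on a pilot. Lahiri, Lee & Cressie (2002) treat least squares fitting on growing domains, and Siviero, Chautru & Clémençon (2022) bound the risk of a nonparametric plug-in predictor. On the line, the variogram at the shortest lag loses the rate $n^{-1/2}$ at $\nu=3/4$ (Guyon & León 1989). Edge effects damage empirical covariances and periodograms (Guyon 1982, Stein 1995), and Stein (1999, Chapter 6) argues that empirical variograms are misleading for differentiable fields. These results do not identify what the best use of a pilot can achieve.

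Our purpose is to do so for the planar Matérn model on a square grid. A pilot will be any list of $p$ linear summaries of the empirical variogram at lags of up to a fifth of the side. Selected lags, distance or direction classes and kernel smooths are all included. Define

$$
N_n=\begin{cases} n, & \nu\le 2,\\ n^{3-\nu}, & 2<\nu<3,\\ \log n, & \nu=3,\\ 1, & \nu>3.\end{cases} \tag{1.1}
$$

For $p$ between a constant and $n$, the smallest achievable relative excess of the prediction error is of order $1/(N_n+p)$. When $2<\nu\le3$, the lower bound is proved only for bounded $p$.

Thus a fixed number of lags is as good in rate as the whole sample up to $\nu=2$, well beyond differentiability. It still gives efficient kriging up to $\nu=3$, although contiguity is out of reach once $\nu>2$. For $\nu>3$, each summary is worth about one observation, however large the sample. Efficiency is then possible precisely when $p\to\infty$, while contiguity remains impossible if $p=o(n)$.

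The following heuristic explains the thresholds. Let the grid spacing be $1/m$. Differencing the variogram in both lag coordinates removes its smooth part and leaves a signal of size $m^{-2\nu}$. It also suppresses the effect of the sides of the square, but not that of the corners, which contribute noise of size $m^{-\nu-3}$. The squared ratio is $n^{3-\nu}$. The corner noise is, however, a modulated copy of the fine structure of the field. Its correlations across lags reveal the anisotropy, and this accounts for the term $p$.

Section 2 states the main theorem and reduces it to two lemmas. Section 3 proves the information bound, and Section 4 constructs the estimators. Section 5 treats contiguity and estimation of the prediction error.

We close with two remarks. First, all prediction errors below account for the dependence of the weights on the data, and the theorem of Putter & Young is not used. Second, the proofs depend on the geometry of the square, and we make no claim about other regions or longer lags.

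## 2. The loss of the estimating kriging predictor

Let $m$ be even and large. Put $n=m^2$, $\mathbb L=m^{-1}\mathbb Z^2$ and $\mathcal G=\mathbb L\cap[0,1)^2$. We observe a mean zero stationary Gaussian field $Z$ on $\mathcal G$ and predict it at the centre $x_0$ of $\mathcal G$, which is the midpoint of a grid cell. With $\nu>0$ and $s=\nu+1$, the spectral density is

$$f_\theta(\omega)=(\alpha+\omega^TA\omega)^{-s},\qquad \theta=(\alpha,A).$$

The parameter set $\Theta$ is given by $B^{-1}\le\alpha\le B$ and $B^{-1}I\le A\le BI$, where $A$ is symmetric and $B>1$ is fixed. We call $S=A/\sqrt{\det A}$ the *shape*, and note that $(1,S)\in\Theta$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\nu$ and $B$.

For lags in $\mathcal H=\{t\in\mathbb L:|t|_\infty\le1/5\}$ and real functions $a$ on $\mathcal H$, put

$$V_t=\frac1n\sum_{x,\,x+t\in\mathcal G}(Z(x+t)-Z(x))^2,\qquad V_a=\sum_{t\in\mathcal H}a(t)V_t .$$

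Up to a known factor, $V_t$ is the usual empirical variogram. A *pilot of size $p$* is a vector $T=(V_{a_1},\dots,V_{a_p})$, where the $a_k$ are nonrandom and may depend on $n$.

Let $\mathcal Z_\theta$ be the ordinary kriging predictor under $\theta$, with weights $\lambda_\theta$ and mean squared error $v_\theta$. A *fit* is a Borel function $\hat\theta=\hat\theta(T)$ with values in $\Theta$. Its loss is

$$
\ell(\hat\theta,\theta)=\frac{E_\theta(\mathcal Z_{\hat\theta}-Z(x_0))^2}{v_\theta}-1=\frac{E_\theta(\mathcal Z_{\hat\theta}-\mathcal Z_\theta)^2}{v_\theta}. \tag{2.1}
$$

The second equality holds because $\mathcal Z_{\hat\theta}-\mathcal Z_\theta$ is a function of the contrasts of the data, which are independent of $\mathcal Z_\theta-Z(x_0)$.

**Theorem 2.1.** *There is a constant $p_0$ such that, for all large $m$ and $p_0\le p\le n$,*

$$\frac{c}{N_n+p}\le\inf_{T,\hat\theta}\ \sup_{\theta\in\Theta}\ \ell(\hat\theta,\theta)\le\frac{C}{N_n+p}.$$

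*The infimum is over all pilots of size $p$ and all fits. If $2<\nu\le3$, the constant $c$ may also depend on $p$.*

For a signed measure $b$, write $\hat b(\omega)=\sum_xb(x)e^{i\omega\cdot x}$ and

$$\|b\|_{-s}^2=\int_{\mathbb R^2}|\hat b(\omega)|^2\langle\omega\rangle^{-2s}d\omega,\qquad\langle\omega\rangle^2=1+|\omega|^2 .$$

This is comparable to $\operatorname{var}_\theta\sum b(x)Z(x)$. If $b$ is carried by $\mathbb L$, Parseval's identity gives

$$\sum_xb(x)^2\le Cm^{2\nu}\|b\|_{-s}^2. \tag{2.2}$$

We also put $\varphi_A(\omega)=(\omega^TA\omega)^{-s}$.

The following *compactness principle* will be used three times. Suppose that $C^1$ functions $\mu_1,\mu_2,\dots$ on a manifold of matrices separate points and have no common null tangent vector. Then, on a compact subset, finitely many of them satisfy $\max_k|\mu_k(y)-\mu_k(y')|\ge c|y-y'|$. Otherwise we could take pairs that violate this for the first $j$ functions with $c=1/j$, and pass to a limit. The same argument gives uniformity in an additional compact parameter, if the functions and their derivatives are jointly continuous.

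**Lemma 2.2.** *The following hold uniformly in $\theta,\theta'\in\Theta$, with shapes $S,S'$.*

(a) *$m^{2\nu}v_\theta=v(A)+O(1/m)$, where $v$ is positive and continuous.*

(b) *$m^\nu\|\lambda_\theta-\lambda_{\theta'}\|_{-s}\le C(|S-S'|+1/m)$.*

(c) *For a set $\mathcal X$ of at most $C$ sites, all within $C/m$ of $x_0$,*

$$\max_{x\in\mathcal X}|\lambda_\theta(x)-\lambda_{\theta'}(x)|\ge c|S-S'|-C/m .$$

*Proof.* Move the origin to $x_0$. As in the theory of interpolation on an infinite lattice (Stein 1999, Chapter 3), define

$$\Gamma_S(\omega)=\frac{\sum_{l\in\mathbb Z^2}(-1)^{l_1+l_2}\varphi_S(\omega+2\pi l)}{\sum_{l\in\mathbb Z^2}\varphi_S(\omega+2\pi l)} .$$

This function is $C^1$ in $(S,\omega)$. Near the origin,

$$1-\Gamma_S(\omega)=(\omega^TS\omega)^s\gamma_S(\omega), \tag{2.3}$$

with $\gamma$ positive and $C^1$. The function $\Gamma_S(\omega/m)$ is the transform of square summable weights $\lambda^S$ on the infinite lattice of sites. Let $e^S$ be $\lambda^S$ minus the unit mass at $0$. Then

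$$|\hat e^S|\le C\min(1,|\omega|/m)^{2s},\qquad|\nabla\hat e^S|\le Cm^{-1}\min(1,|\omega|/m)^{2s-1}.$$

In particular, $\|x_je^S\|_{-s}\le Cm^{-s}$ for each coordinate $x_j$.

Take a smooth $\chi$ that equals $1$ near $0$ and is supported in $|x|<1/3$. The functions $(1-\chi)x_j/|x|^2$ have bounded derivatives of all orders, so they are multipliers for $\|\cdot\|_{-s}$. Hence $\|(1-\chi)e^S\|_{-s}\le Cm^{-s}$. By Parseval's identity, the total mass of $\chi e^S$ is $O(m^{-2s})$. Removing this mass at one site gives the error measure $e'$ of an unbiased predictor based on $\mathcal G$, with $\|e'-e^S\|_{-s}\le Cm^{-s}$.

For $b$ carried by $\mathcal G$, periodisation gives $\int\hat e^S\,\overline{\hat b}\,\varphi_A=0$. Since $|f_\theta-\varphi_A|\le C|\omega|^{-2s}\langle\omega\rangle^{-2}$, the Cauchy–Schwarz inequality yields

$$\Big|\int\hat e'\,\overline{\hat b}\,f_\theta\Big|\le Cm^{-s}\|b\|_{-s}.$$

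Take $b=e'-e_\theta$, where $e_\theta$ is the kriging error measure. This $b$ is a contrast, and so is orthogonal to $e_\theta$. It follows that

$$\|e_\theta-e^S\|_{-s}\le Cm^{-\nu-1}. \tag{2.4}$$

This gives (a) with $v(A)=\int(1-\Gamma_S)^2\varphi_A$. It also gives (b), because $|\Gamma_S-\Gamma_{S'}|\le C|S-S'|\min(1,|\omega|)^{2s}$.

By (2.3), $\Gamma_S$ determines $S$ up to a scalar, and its derivative can vanish only in a direction proportional to $S$. The compactness principle therefore applies to the Fourier coefficients of $\Gamma_S$ on the manifold $\det S=1$. These coefficients are the weights $\lambda^S$, so (2.2) and (2.4) give (c). □

The next two lemmas are proved in Sections 3 and 4. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

**Lemma 2.3.** *Let $\nu>2$. There are constants $c_1$ and $C$, which also depend on $p$ if $\nu\le3$, with the following property. Take any pilot of size $p$, and suppose that $|\theta_0-\theta_1|^2(N_n+p)\le c_1$. Then data vectors $Z_i$ with parameters $\theta_i$ and pilots $T_i$, together with random variables $\Psi_i\in[0,1]$, can be defined on one probability space so that:*

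(i) *if Borel sets $\mathcal B_0,\mathcal B_1$ cover $\mathbb R^p$, then $\sum_{i=0}^1E[\Psi_i;T_i\in\mathcal B_i]\ge c_1$;*

(ii) *if $x\in\mathcal G$ has $|x-x_0|_\infty\le1/4$, and $b=b(T_i)\in\mathbb R^{\mathcal G}$ satisfies $\|b\|_{-s}\le1$, then*

$$m^{-\nu}E[\Psi_i|b(x)|]\le C\|b^TZ_i\|_2+C\sqrt{p/n}.$$

**Lemma 2.4.** *For $p_0\le p\le n$, there is an estimator $\hat S$ of the shape, based on a pilot of size $p$, such that $\sup_\theta E_\theta|\hat S-S|^4\le C(N_n+p)^{-2}$.*

*Proof of Theorem 2.1.* For the upper bound, take $\hat\theta=(1,\hat S)$ and put $X(A)=m^\nu(\mathcal Z_{(1,A)}-Z(x_0))$.

If a complex symmetric $A'$ is within a small fixed distance of an admissible $A$, then $|f_{(1,A')}/f_{(1,A)}-1|\le1/2$. The kriging equations with density $f_{(1,A')}$ are then coercive on contrasts. They have a unique solution, holomorphic in $A'$, whose error measure has norm at most $Cm^{-\nu}$.

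Thus $X$ extends holomorphically to a fixed neighbourhood of the convex set of admissible $A$, with $E|X|^4\le C$. By Cauchy's formula, its Lipschitz constant on that set has bounded fourth moment. Lemma 2.4 now gives

$$E(X(\hat S)-X(S))^2\le C/(N_n+p).$$

By Lemma 2.2(b), replacing $(1,S)$ by $\theta$ costs at most $C/n$. The upper bound follows from (2.1) and Lemma 2.2(a).

For the lower bound, suppose first that $N_n+p\le c_2n$, where $c_2$ is small. Then $\nu>2$. Choose $\theta_i=(1,S_i)$ with $|S_0-S_1|=\delta=(c_1/(N_n+p))^{1/2}$. Let $\hat S$ be the shape of an arbitrary fit, and put

$$\mathcal B_i=\{|\hat S-S_i|\ge\delta/2\},\qquad d_i=\lambda_{\hat\theta}-\lambda_{\theta_i}.$$

For small $c_2$, Lemma 2.2 and (2.2) show that $\max_{\mathcal X}|d_i|$, $m^\nu\|d_i\|_{-s}$ and $|\hat S-S_i|$ are comparable on $\mathcal B_i$. Apply Lemma 2.3(ii) with $b=1_{\mathcal B_i}d_i/\|d_i\|_{-s}$, and sum over $x\in\mathcal X$ and $i$. By (i),

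$$c_1\le C\delta^{-1}\sum_i\ell(\hat\theta,\theta_i)^{1/2}+C\sqrt{p/n}. \tag{2.5}$$

The last term is below $c_1/2$ if $c_2$ is small, which gives the required bound.

If $N_n+p>c_2n$, a lower bound $c/n$ suffices. Take $|S_0-S_1|=C'/m$ with $C'$ large. By Lemma 2.2(c) and (2.2), the variable $U=\mathcal Z_{\theta_1}-\mathcal Z_{\theta_0}$ has variance at least $cm^{-2\nu}/n$.

The two covariance matrices have relative eigenvalues $1+O(1/m)$, so the Kullback–Leibler divergence of the data laws is bounded. Their common part $\mu$ therefore has mass at least $c$ (Tsybakov 2009, Lemma 2.6). As $U$ is normal under $\theta_0$, we get $\int U^2d\mu\ge cm^{-2\nu}/n$. Finally, $U^2\le2\sum_i(\mathcal Z_{\hat\theta}-\mathcal Z_{\theta_i})^2$. □

*Remark 2.1.* For $\nu>3$ and bounded $p$, inefficiency is not confined to a worst case. The argument for (2.5) applies to any two sufficiently close fixed parameters with different shapes. Hence, for a given sequence of fits, the parameters at which the loss tends to zero have only finitely many shapes.

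## 3. Conditions under which two pilots cannot be distinguished

To prove Lemma 2.3, we show that a small change of covariance can be offset, as far as the pilot is concerned, by a small change of the data.

In this section frequencies lie on the torus $\mathbb T=[-\pi m,\pi m)^2$, and $|\omega|$ is the torus distance to $0$. For $\Lambda\ge0$ put

$$g(\omega)=\frac1{\langle\omega\rangle^{2s}+\Lambda\langle\omega\rangle^6},\qquad\rho(\omega)=\prod_{j=1}^2\frac1{1+\omega_j^2},\qquad\|b\|_g^2=\int_{\mathbb T}|\hat b|^2g .$$

Constants do not depend on $\Lambda$. We have $g(\xi)\le Cg(\omega)$ if $|\omega|\le3|\xi|$, and $g(\omega)\le C\langle u\rangle^{2s+6}g(\omega+u)$.

Let $U$ have independent standard Cauchy coordinates. Multiplying $b$ by $\chi\in C_c^\infty$ convolves $\hat b$ with a rapidly decreasing function. Hence

$$|\widehat{\chi b}(\omega)|^2g(\omega)\le C\,E\big[(|\hat b|^2g)(\omega+U)\big], \tag{3.1}$$

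uniformly over bounded sets of $\chi$. Integrating gives $\|\chi b\|_g\le C\|b\|_g$. Both statements also hold for the weight $g\rho$. We shall also use that a vector of independent Cauchy coordinates with scales in $[1,3]$, reduced to $\mathbb T$, has density at most $C\rho$.

Write $V_a=Z^TM_aZ$ with $M_a$ symmetric. Evaluating the bilinear form at $e^{i\xi\cdot x}$ and $e^{i\eta\cdot x}$ gives

$$\hat M_a(\xi,\eta)=\sum_ta(t)D_t(\xi+\eta)(e^{i\xi\cdot t}-1)(e^{i\eta\cdot t}-1),\qquad D_t(u)=\frac1n\sum_{x,\,x+t\in\mathcal G}e^{iu\cdot x}.$$

Consider all ways of writing $t_1a(t)$ and $t_2a(t)$ as finite sums of *pieces* $b$, each supported in the intersection of $\mathcal H$ with a closed quadrant. Let $[a]$ be the infimum of the total $\sum\|b\|_{g\rho}$.

**Lemma 3.1.** *Each of the integrals*

$$\iint_{|\eta|\le|\xi|}|\hat M_a(\xi,\eta)|^2g(\xi)\langle\eta\rangle^{-6}d\xi\,d\eta,\qquad\int|\hat M_a(\xi,-\xi)|^2g(\xi)\langle\xi\rangle^{-6}d\xi$$

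*is at most $C[a]^2$.*

*Proof.* Let $u\in\mathbb T$ represent $\xi+\eta$. The kernel $D_t(u)$ is a product over the two coordinates. Its $j$th factor is

$$\frac{e^{iu_j(1-t_j)}-1}{m(e^{iu_j/m}-1)}\quad(t_j\ge0),\qquad\frac{e^{iu_j}-e^{-iu_jt_j}}{m(e^{iu_j/m}-1)}\quad(t_j\le0).$$

For $|u_j|\ge1$ the denominator is of order $|u_j|$. For $|u_j|<1$ each expression is smooth in $t_j$, uniformly in $u_j$ and $m$. On each closed quadrant of $\mathcal H$ we therefore have

$$D_t(u)=\rho(u)^{1/2}\sum_{I\subset\{1,2\}}\chi_{I,u}(t)e^{-iu_I\cdot t}.$$

Here $u_I$ is $u$ with the coordinates outside $I$ set to zero, and the $\chi_{I,u}$ lie in a bounded subset of $C_c^\infty$.

As in a paraproduct decomposition (Bony 1981), we differentiate only the factor of lower frequency:

$$(e^{i\xi\cdot t}-1)(e^{i\eta\cdot t}-1)=i\,\eta\cdot t\int_0^1\big(e^{i(u-\tau\eta)\cdot t}-e^{i\tau\eta\cdot t}\big)d\tau .$$

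Thus $\hat M_a$ is an integral over $\tau$ of a sum of terms

$$\pm i\eta_j\,\rho(u)^{1/2}\,\widehat{\chi b}(\omega),\qquad\omega=\pm(u_I-\tau\eta),$$

with at most eight terms for each piece $b$.

We have $|\omega|\le3|\xi|$ and $|\eta|^2\langle\eta\rangle^{-6}\le\rho(\eta)$. By (3.1), the first integral for a single term is at most

$$C\iint E\big[(|\hat b|^2g)(\pm(u_I-\tau\eta)+U)\big]\rho(u)\rho(\eta)\,du\,d\eta .$$

Enlarge the domains of $u$ and $\eta$ to $\mathbb R^2$, so that they become independent Cauchy vectors. The argument of $|\hat b|^2g$ then has independent Cauchy coordinates with scales in $[1,3]$. The expression is therefore at most $C\|b\|_{g\rho}^2$, and Minkowski's inequality gives the first bound. The second follows in the same way with $u=0$. □

Fix $h\in C_c^\infty(\mathbb R^2)$ which, on the unit square, equals $x_1$ where $x_2\le0.48$ and equals $x_2$ where $x_2\ge0.52$. The next lemma shows that every summary responds to perturbations of this one data set.

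**Lemma 3.2.** *If $a$ is even, then $[a]\le C\|M_ah\|_g$.*

*Proof.* Let $b=t_ja$, which is odd, and put

$$\mathcal Rb(x)=n^{-1}1_{\mathcal G}(x)\sum_tb(t)1_{\mathcal G}(x-t).$$

Direct substitution gives $M_ax_j=2\mathcal Rb$. Moreover, $\mathcal Rb$ is odd under reflection in $x_0$.

Let $\chi_v$ be the translate, to a corner $v$ of $\mathcal G$, of an even smooth cutoff that equals $1$ on $|x|_\infty\le0.22$ and vanishes for $|x|_\infty\ge0.26$. The value $(M_ah)(x)$ involves $h$ only within distance $1/5$ of $x$ in each coordinate. Hence $\chi_vM_ah=2\chi_v\mathcal Rb$ at the lower corners if $j=1$, and at the upper corners if $j=2$. By reflection, for both $j$ and all four corners,

$$\|\chi_v\mathcal Rb\|_g\le C\|M_ah\|_g. \tag{3.2}$$

For $\sigma\in\{+,-,0\}^2$, let $b^\sigma$ be the image of the measure $b$ under the map that replaces each coordinate $t_l$ by $\max(t_l,0)$, $\min(t_l,0)$ or $0$, according to $\sigma_l$. Inclusion and exclusion gives $b=\sum_\sigma\pm b^\sigma$, and each $b^\sigma$ is a piece.

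Let $\partial$ be the mixed backward difference quotient with step $1/m$. Its symbol is bounded by $\rho^{-1/2}$. For a unit mass $b$, the function $n\mathcal Rb$ is the indicator of a rectangle, and $\partial\mathcal Rb$ consists of signed unit masses at the vertices of that rectangle.

By linearity, $\partial\mathcal Rb$ consists of the four measures $\pm b^\sigma$, $\sigma\in\{+,-\}^2$, translated to the corners of the unit square. Each can be extracted from $\partial(\chi_v\mathcal Rb)$ by a further smooth cutoff. So (3.2) gives $\|b^\sigma\|_{g\rho}\le C\|M_ah\|_g$ for these four $\sigma$.

Each remaining $b^\sigma$ has transform $\hat b'(\omega_I)$, where $b'$ is one of the first four. Since $g(\omega)\le g(\omega_I)$, (3.1) and the Cauchy argument give $\|b^\sigma\|_{g\rho}\le C\|b'\|_{g\rho}$. □

We next compare the laws of two vectors of quadratic forms. Gaussian integration by parts is a standard tool for this purpose; see, for example, Nourdin & Poly (2013). We need a version whose constants do not depend on any dimension.

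Let $W$ be a standard normal vector, and let $D$ denote differentiation. For a vector field $u$ put $D^*u=W^Tu-\operatorname{tr}Du$. For $\phi$ and $u$ in the Gaussian Sobolev space of order one,

$$E[D\phi\,u]=E[\phi\,D^*u],\qquad E(D^*u)^2\le E|u|^2+E\|Du\|_{HS}^2 \tag{3.3}$$

(Nualart 2006, Section 1.3). Matrix norms without a subscript are operator norms.

**Lemma 3.3.** *Let $Q_0,Q_1$ be $\mathbb R^p$-valued quadratic forms in $W$, let $J$ be a matrix, and put $G_0(w)=DQ_0(w)J$. Suppose that*

$$\|J\|\le K,\qquad E\|G_0(W)\|^2\le K^2,\qquad G_0(w_*)G_0(w_*)^T=I\ \text{ for some }|w_*|\le K.$$

*There are $c,C$, depending only on $K$, such that if $E|Q_1-Q_0|^2\le c$, then some random variables $\Psi_0,\Psi_1\in[0,1]$ satisfy the following.*

(i) *If Borel sets $\mathcal B_0,\mathcal B_1$ cover $\mathbb R^p$, then $\sum_iE[\Psi_i;Q_i\in\mathcal B_i]\ge c$.*

(ii) *Let $y$ be a fixed vector, $\kappa^2=E|DQ_i(W)y|^2$, and $F=F(Q_i)$ a random vector with $|F|\le1$. Then*

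$$E[\Psi_i|F^Ty|]\le C(|y|+\kappa)\|F^TW\|_2+C\kappa .$$

*Proof.* Put $R=Q_1-Q_0$, $\beta^2=E|R|^2\le1$, $Q_\tau=Q_0+\tau R$ and $G_\tau=DQ_\tau J$ for $0\le\tau\le1$. For quadratic forms, $E\|DR\|_{HS}^2\le2\beta^2$. Hence $E\|G_\tau\|^2\le C$.

As $G_\tau$ is linear in $w$, for an orthonormal basis $(e_l)$ we have

$$\sum_l|G_\tau(e_l)z|^2\le C|z|^2,\qquad\sum_l|G_\tau(e_l)^Tz'|^2\le C|z'|^2 \tag{3.4}$$

for all $z,z'$. In particular $\|G_\tau(w)\|\le C|w|$. Define

$$\Psi_\tau=\min\big(1,(\sigma_{\min}(G_\tau)-1)_+\big),\qquad\sigma_{\min}(G)=\min_{|z'|=1}|G^Tz'| .$$

Then $\Psi_\tau$ is $C$-Lipschitz in $w$, and $|\partial_\tau\Psi_\tau|\le K\|DR\|$.

Where $\Psi_\tau>0$, the right inverse $G^+=G^T(GG^T)^{-1}$ of $G=G_\tau$ has norm at most $1$. Its derivative is

$$-G^+\dot GG^++(I-G^+G)\dot G^T(GG^T)^{-1}.$$

For a polynomial map $Y$ into $\mathbb R^p$, put $u_Y=\Psi_\tau JG_\tau^+Y$. Using (3.4), we obtain

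$$DQ_\tau u_Y=\Psi_\tau Y,\qquad|u_Y|\le C|Y|,\qquad\|Du_Y\|_{HS}\le C(|Y|+\|DY\|_{HS}). \tag{3.5}$$

For smooth, compactly supported $\phi$ with values in $[0,1]$, (3.3) and (3.5) give

$$\Big|\frac d{d\tau}E[\Psi_\tau\phi(Q_\tau)]\Big|=\big|E[\phi(Q_\tau)(\partial_\tau\Psi_\tau+D^*u_R)]\big|\le C\beta .$$

Integrating and approximating indicators shows that the sum in (i) is at least $E\Psi_0-C\beta$.

With probability at least $3/4$ we have $\|G_0(W)\|\le2K$. On that event, $\Psi_0(W+(2K+2)w_*)=1$. The Gaussian shift formula and the Cauchy–Schwarz inequality give

$$3/4\le(E\Psi_0)^{1/2}\exp\big((2K+2)^2K^2/2\big).$$

This proves (i) for small $\beta$.

For (ii), take $\tau=i$, $Y=DQ_iy$ and $z=\Psi_iy-u_Y$. Since $Y$ is linear, $\|DY\|_{HS}=\kappa$. Hence $\|D^*z\|_2\le C(|y|+\kappa)$. Also $DQ_iz=0$, so (3.3) gives

$$E[F^Tz]=E[F^TW\,D^*z].$$

This holds for smooth $F$, and by approximation for bounded Borel $F$. Replace $F$ by $F\operatorname{sign}(F^Ty)$ and use $E|u_Y|\le C\kappa$. □

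*Proof of Lemma 2.3.* Take $\Lambda=p$ if $\nu>3$, and $\Lambda=0$ otherwise. We may assume that the $a_k$ are even and vanish at $0$. By Lemma 3.2, $\|M_ah\|_g$ is a Euclidean norm on such functions. Replace the $a_k$ by an orthonormal basis of their span. The new pilot determines the old one and has at most $\min(p,n)$ entries. Write $M_k=M_{a_k}$.

The spectral density $\tilde f_i$ of the field on $\mathbb L$ under $\theta_i$ is comparable to $\langle\omega\rangle^{-2s}$ on $\mathbb T$. Moreover, $|\tilde f_1/\tilde f_0-1|\le C\delta$, where $\delta=|\theta_0-\theta_1|$.

Construct both fields from one spectral white noise, with amplitudes $\tilde f_i^{1/2}$. Write the resulting data vectors as $Z_i=L_iW$. Put $\Sigma_i=L_iL_i^T$, and define $\Sigma_g$ by $b^T\Sigma_gb=\|b\|_g^2$. We apply Lemma 3.3 with

$$Q_i=T_i/2,\qquad J=L_0^+\Sigma_g^{1/2},\qquad w_*=L_0^+h .$$

Here $\|J\|\le C$ because $g\le C\tilde f_0$, and $|w_*|\le C$ because $|b^Th|\le C\|b\|_{-s}$ for all $b$. Let $G[z]$ be the matrix with rows $z^TM_k\Sigma_g^{1/2}$. Then $G_0(W)=G[Z_0]$, and $G_0(w_*)=G[h]$ has orthonormal rows.

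We claim that

$$E\|G[Z_0]\|^2\le C,\qquad\sum_k\operatorname{tr}\big((M_k\Sigma_0)^2\big)\le Cp. \tag{3.6}$$

Note that

$$\operatorname{tr}\big((M_a\Sigma_g)^2\big)=\iint|\hat M_a(\xi,\eta)|^2g(\xi)g(\eta)\,d\xi\,d\eta .$$

Suppose first that $2<\nu\le3$. Then $g\le\langle\cdot\rangle^{-6}$, so Lemmas 3.1 and 3.2 bound this trace by $C$ for every unit vector $a$. As $\Sigma_g$ and $\Sigma_0$ are comparable, (3.6) holds with a constant depending on $p$.

Suppose now that $\nu>3$. Then $g\le p^{-1}\langle\cdot\rangle^{-6}$, and the trace is at most $C/p$. In distribution, $Z_0$ is the sum of independent fields $Z'$ and $Z''$ with spectral densities

$$f'=p\langle\omega\rangle^6g\tilde f_0,\qquad f''=\langle\omega\rangle^{2s}g\tilde f_0\le Cg .$$

By (3.1), $|\hat b(\omega)|^2\le C\|b\|_g^2/g(\omega)$ for $b$ carried by $\mathcal G$. Consequently

$$E|\Sigma_g^{-1/2}Z'|^2\le C\int f'/g\le Cp\int\langle\omega\rangle^{6-2s}d\omega\le Cp .$$

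The trace bound gives

$$\|G[Z']\|\le Cp^{-1/2}|\Sigma_g^{-1/2}Z'|,\qquad E\|G[Z'']\|_{HS}^2\le C,$$

which proves the first part of (3.6).

If $Z'$ and $Z''$ are taken independent of $Z_0$, the sum in (3.6) equals $E|G[Z_0]\Sigma_g^{-1/2}(Z'+Z'')|^2$. This is at most $CpE\|G[Z_0]\|^2+CE\|G[Z_0]\|_{HS}^2\le Cp$. The claim follows.

Apart from its mean, the $k$th entry of $T_i$ is a double Wiener integral with kernel $\hat M_{a_k}(\xi,\eta)(\tilde f_i(\xi)\tilde f_i(\eta))^{1/2}$. By (3.6), the variances of the entries of $T_1-T_0$ therefore sum to at most $C\delta^2p$.

For the means, let $a$ be a unit vector. The Cauchy–Schwarz inequality and the second bound of Lemma 3.1 give

$$\Big|\int\hat M_a(\xi,-\xi)(\tilde f_1-\tilde f_0)\,d\xi\Big|^2\le C\delta^2\int_{\mathbb T}\big(\langle\xi\rangle^{6-2s}+\Lambda\langle\xi\rangle^{12-4s}\big)d\xi\le C\delta^2(N_n+\Lambda).$$

Taking the supremum over $a$ bounds $|ET_1-ET_0|^2$. Altogether $E|Q_1-Q_0|^2\le C\delta^2(N_n+p)$, and Lemma 3.3 gives (i).

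For (ii), take $F=cL_i^Tb$ and $y=m^{-\nu}L_i^+1_{\{x\}}$. By (2.2), $\Sigma_i\ge cm^{-2\nu}I$, so $|y|\le C$. By stationarity,

$$\kappa^2=m^{-2\nu}\sum_kE\big[(M_kZ_i)(x)^2\big]$$

has the same value at all sites with $|x-x_0|_\infty\le1/4$. There are at least $n/5$ such sites. Averaging over them gives

$$\kappa^2\le\frac Cn\sum_km^{-2\nu}\operatorname{tr}(M_k\Sigma_iM_k)\le\frac Cn\sum_k\operatorname{tr}\big((M_k\Sigma_i)^2\big)\le\frac{Cp}n .$$

As we may assume $p\le n$, Lemma 3.3(ii) completes the proof. □

## 4. Examples of optimal pilots

The two examples below prove Lemma 2.4. The first is used when $N_n\ge p$, and the second when $N_n<p$.

Fix an integer $q\ge2s+2$, and put

$$H(\omega)=\prod_{j=1}^2(2-2\cos\omega_j)^q=\sum_{|l|_\infty\le q}c_le^{il\cdot\omega}.$$

For random variables, $O(\varepsilon)$ denotes a bound of that order in every $L^j$, $j<\infty$, uniformly in $\theta$. For Gaussian polynomials of bounded degree, it suffices to check $j=2$.

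**Example 4.1. Short lags, $\nu\le3$.** Let $k\in\mathbb Z^2$ satisfy $|k_1|,|k_2|\ge q$, and let $\varepsilon\le m^{-1/2}$ be a positive multiple of $1/m$. Define

$$U_{k,\varepsilon}=-\tfrac12\varepsilon^{-2\nu}\sum_lc_lV_{\varepsilon(k+l)} .$$

All its lags lie in one closed quadrant. There $D_t(0)=(1-|t_1|)(1-|t_2|)$ is a polynomial, which the filter $(c_l)$ annihilates. After rescaling the frequency,

$$EU_{k,\varepsilon}=\int_{\mathbb R^2}\sum_lc_lD_{\varepsilon(k+l)}(0)\,e^{i\omega\cdot(k+l)}\,(\alpha\varepsilon^2+\omega^TA\omega)^{-s}d\omega .$$

The sum equals $e^{i\omega\cdot k}H(\omega)+O(\varepsilon\min(1,|\omega|)^{4q-2})$. Hence

$$EU_{k,\varepsilon}=\mu_k(A)+O(\varepsilon),\qquad\mu_k(A)=\int e^{i\omega\cdot k}H\varphi_A .$$

Lemma 3.1 with $\Lambda=0$ gives $\operatorname{var}V_a\le C\max(1,m^{4-2\nu})[a]^2$. The coefficients of $U_{k,\varepsilon}$ satisfy

$$|\widehat{t_ja}(\omega)|\,\rho(\omega)^{1/2}\le C\varepsilon^{3-2\nu}\min(1,\varepsilon|\omega|)^{4q-4}. \tag{4.1}$$

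If $\nu<3$, take $U_k=U_{k,1/m}$. Then $[a]^2\le Cm^{2\nu-6}$.

If $\nu=3$, let $U_k$ be the average of $U_{k,\varepsilon}$ over $\varepsilon=2^j/m\le m^{-1/2}$, $j\ge0$. The sum of the right sides of (4.1) is at most $C|\omega|^3$. The variance of the average is therefore at most

$$\frac C{\log^2m}\int_{\mathbb T}|\omega|^6\langle\omega\rangle^{-8}d\omega\le\frac C{\log m}.$$

In all cases, $U_k=\mu_k(A)+O(N_n^{-1/2})$.

It remains to identify $A$. Let $\psi$ be $\varphi_A-\varphi_{A'}$ or a directional derivative of $\varphi_A$. Suppose that $\int e^{i\omega\cdot k}H\psi=0$ whenever $|k_1|,|k_2|\ge q$. These integrals are Fourier coefficients of $F=H\sum_l\psi(\cdot+2\pi l)$, and

$$|F(\omega)|\le C\min(|\omega_1|,|\omega_2|)^{2q}\quad\text{on }[-\pi,\pi]^2.$$

For $|k_2|\ge q$, the function $\int_{-\pi}^{\pi}Fe^{ik_2\omega_2}d\omega_2$ is a trigonometric polynomial of degree less than $q$ with a zero of order $2q$, so it vanishes. The same reasoning now applies to $F(\omega_1,\cdot)$, and gives $F=0$. The terms with $l\ne0$ are bounded near the origin, while $\psi$ is homogeneous of degree $-2s$. Therefore $\psi=0$.

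The compactness principle supplies a fixed finite set of $k$. Minimising $\max_k|U_k-\mu_k(A)|$ over the admissible $A$ gives

$$\hat A-A=O(N_n^{-1/2}), \tag{4.2}$$

and hence the same rate for the shape.

**Example 4.2. A coarse grid of long lags, $\nu>2$.** Put $r=\lceil m/\sqrt p\rceil$ and $\varepsilon=r/m$, so that $p^{-1/2}\le\varepsilon\le2p^{-1/2}$. The pilot consists of the $V_t$ with $t\in\varepsilon\mathbb Z^2\cap[0,1/5]^2$. If $p_0$ is large, there are at most $p$ of them. For $t$ in this lattice and near $[1/10,3/20]^2$, define

$$X(t)=\tfrac12\varepsilon^{-\nu-2}\sum_lc_lV_{t+\varepsilon l}.$$

We estimate $S$ from the sample autocorrelations of $X$. A random factor cancels in these ratios, much as in the estimators of Chan & Wood (2004).

Let $\Delta$ be the product of the $q$th backward differences, with step $\varepsilon$, in the two coordinates. By the spectral representation, a difference of $Z$ with this step is $O(\varepsilon)$ if its total order is positive, and $O(\varepsilon^\nu)$ if its total order is at least $q$. Three integrations by parts give

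$$|\operatorname{cov}(\Delta Z(x),\Delta Z(y))|\le C\varepsilon^{2\nu}(1+|x-y|/\varepsilon)^{-3}. \tag{4.3}$$

Write $\mathbf 1=1_{\mathcal G}$ and $(y\star z)(t)=n^{-1}\sum_{x\in\mathbb L}y(x)z(x+t)$. Then

$$\sum_lc_lV_{t+\varepsilon l}=\big[\Delta\mathbf 1\star\Delta(Z^2\mathbf 1)+\Delta(Z^2\mathbf 1)\star\Delta\mathbf 1-2\Delta(Z\mathbf 1)\star\Delta(Z\mathbf 1)\big](t).$$

The function $\Delta\mathbf 1$ is bounded and is supported in the four corner squares $v+[0,q\varepsilon)^2$, $v\in\{0,1\}^2$. Outside these squares $\Delta(Z\mathbf 1)=O(\varepsilon^\nu)$, because the difference is untruncated in at least one coordinate.

Consider first the pairs $x,x+t$ that avoid the corner squares. For $O(n\varepsilon)$ of them a difference straddles a side, and these contribute $O(\varepsilon^{2\nu+1})$. By (4.3), the sum over the others has mean and standard deviation $O(\varepsilon^{2\nu+1})$. Since $\nu>2$, both contributions are $O(\varepsilon^{\nu+3})$.

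Only the corners $(0,0)$ and $(1,1)$ contribute further. For $x$ in the first corner square,

$$\Delta(Z\mathbf 1)(x)=Z(0)\Delta\mathbf 1(x)+O(\varepsilon),\qquad\Delta(Z^2)(x+t)=2Z(t)\Delta Z(x+t)+O(\varepsilon^{\nu+1}).$$

The second relation follows from the discrete Leibniz rule applied to $(Z-Z(t))^2$. In each term, one factor is $O(\varepsilon^\nu)$ and the other is $O(\varepsilon)$.

The opposite corner gives the same expressions for the reflected field $Z^*(x)=Z(2x_0-x)$. Therefore

$$X(t)=(Z(t)-Z(0))Y(t)+(Z^*(t)-Z^*(0))Y^*(t)+O(\varepsilon), \tag{4.4}$$

where

$$Y(t)=\varepsilon^{-\nu}r^{-2}\sum_{x\in\mathbb L\cap[0,q\varepsilon)^2}\Delta\mathbf 1(x)\,\Delta Z(x+t),$$

and $Y^*$ is formed in the same way from $Z^*$.

The field $Y$ is stationary and Gaussian, with $EY(t)Y(t+\varepsilon k)=\mu_{r,k}(A)+O(\varepsilon)$. Here

$$\mu_{r,k}(A)=\int e^{i\omega\cdot k}H^{2-1/q}\beta_r\varphi_A,\qquad\beta_r(\omega)=\prod_{j=1}^2\Big|\frac1r\sum_{l=0}^{r-1}e^{il\omega_j/r}\Big|^2 .$$

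Let $\operatorname{av}$ denote the average over $t\in\varepsilon\mathbb Z^2\cap[1/10,3/20]^2$. We claim that, for fixed $k$,

$$\hat\mu_k:=\operatorname{av}X(t)X(t+\varepsilon k)=\bar w\,\mu_{r,k}(A)+O(\varepsilon), \tag{4.5}$$

where $\bar w=\operatorname{av}[(Z(t)-Z(0))^2+(Z^*(t)-Z^*(0))^2]$.

To see this, insert (4.4) and replace $t+\varepsilon k$ by $t$ in $Z$ and $Z^*$, at a cost $O(\varepsilon)$. Then centre each product of two $Y$ factors. The covariances within $Y$, and within $Y^*$, decay as in (4.3). Those between $Y$ and $Y^*$ are $O(\varepsilon^3)$, and those of either field with $Z$ are $O(\varepsilon^\nu)$. By Wick's formula, the centred terms at $t$ and $t'$ have product moment at most $C(1+|t-t'|/\varepsilon)^{-6}+C\varepsilon^\nu$. Their average is therefore $O(\varepsilon)$, which proves (4.5).

Put $\varrho_k(S)=\mu_{r,k}(S)/\mu_{r,0}(S)$. These functions separate shapes and their tangent vectors. Indeed, a failure would make the periodisation of $\beta_r\psi$ vanish almost everywhere, where $\psi$ is $\varphi_S-c'\varphi_{S'}$ or $\dot\varphi_S-c'\varphi_S$ for some scalar $c'$. Since $\beta_r\le1=\beta_r(0)$, homogeneity forces $\psi=0$. This means that $S'=S$ or $\dot S=0$.

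The functions $\beta_r$ converge boundedly as $r\to\infty$. The compactness principle thus applies uniformly over $r\in\{1,2,\dots,\infty\}$, and gives a fixed finite set of $k$. Let $\hat S$ minimise $\max_k|\hat\mu_k-\hat\mu_0\varrho_k(S)|$. By (4.5),

$$\bar w\,|\hat S-S|=O(\varepsilon).$$

Finally, divide the averaging square into 25 equal squares. The averages of $Z(t)-Z(0)$ over them have a covariance matrix that converges to a nonsingular limit as $\varepsilon\to0$, uniformly in $\theta$. So $\bar w$ dominates a fixed multiple of a $\chi^2_{25}$ variable, and $E\bar w^{-8}\le C$. The Cauchy–Schwarz inequality gives $E|\hat S-S|^4\le C\varepsilon^4\le Cp^{-2}$. This completes the proof of Lemma 2.4. □

## 5. Contiguity and estimation of the prediction error

Let $\Sigma_\theta$ now be the covariance matrix on $\mathcal G\cup\{x_0\}$, and let $\hat\Sigma$ be an estimate of it. The criterion for contiguity in Putter & Young (2001, Lemma 3.2) has two parts. The quantity

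$$\Xi_n(\theta)=\big\|\Sigma_\theta^{-1/2}(\hat\Sigma-\Sigma_\theta)\Sigma_\theta^{-1/2}\big\|_{HS}^2$$

must remain bounded, and the eigenvalues of $\Sigma_\theta^{-1}\hat\Sigma$ must remain bounded away from zero. We speak of *contiguity in probability* when both bounds hold in probability. This is weaker than their almost sure requirement, so part (b) below excludes that requirement too.

**Theorem 5.1.**

(a) *If $\nu\le2$, the fit $(1,\hat A)$ of Example 4.1 is contiguous in probability at every $\theta\in\Theta$.*

(b) *Suppose that $\nu>2$ and $p$ is bounded, or that $\nu>3$ and $p=o(n)$. Then no covariance estimator computed from the pilot, parametric or not, is contiguous in probability at every $\theta\in\Theta$.*

(c) *There is an estimator $\hat v$, based on pilots of bounded size, with $\hat v/v_\theta\to1$ in probability for every $\theta\in\Theta$, if and only if $\nu\le3$.*

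*Proof.* (a) The eigenvalue condition holds because all the $f_\theta$ are comparable. Split $\hat\Sigma-\Sigma_\theta$ at $\Sigma_{(1,A)}$. The first part contributes at most $C\sqrt n\,|\hat A-A|$ to $\Xi_n^{1/2}$, which is bounded in probability by (4.2).

For the second part, $\phi=f_{(1,A)}/f_\theta-1$ is square integrable on $\mathbb R^2$. Let $(b_j)$ be a basis of the measures on $\mathcal G\cup\{x_0\}$ that is orthonormal for $\Sigma_\theta$. The argument for (3.1) gives $\sum_j|\hat b_j|^2f_\theta\le C$. By Bessel's inequality,

$$\sum_{j,l}\Big|\int\hat b_j\overline{\hat b_l}\,\phi f_\theta\Big|^2\le C\int\phi^2<\infty .$$

(b) For small $\tau$, the parameter $\theta(\tau)=e^{-\tau/s}(1,I)$ lies in $\Theta$ and has spectral density $e^\tau f_{(1,I)}$. Choose $\delta_n>0$ with $\delta_n^2(N_n+p)\to0$ and $n\delta_n^2\to\infty$. Put

$$\pi_n(\tau)=\mathbb P_{\theta(\tau)}\big(\Xi_n(\theta(\tau))\ge n\delta_n^2/9\big).$$

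For large $n$, the triangle inequality shows that the events for $\tau$ and $\tau+\delta_n$ cover all values of the pilot. Lemma 2.3(i) gives $\pi_n(\tau)+\pi_n(\tau+\delta_n)\ge c_1$. Integrate this over a small interval. By dominated convergence, $\pi_n(\tau)$ cannot tend to zero for every $\tau$.

(c) If $\nu\le3$, take $\hat v=v_{(1,\hat A)}$ and use (4.2) and Lemma 2.2(a). If $\nu>3$, such an estimator would distinguish $\theta(0)$ from $\theta(\tau)$, with error probabilities tending to zero, for every small fixed $\tau\ne0$. This contradicts Lemma 2.3(i). □
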